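# Depth of the neural response: n layers for whole strings, log log n away from the ends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smale, Rosasco, Bouvrie, Caponnetto and Poggio showed that a derived kernel with $n$ layers determines a string of length $n$, up to reversal and checkerboard patterns. We prove that no layer can be saved, whatever patch sizes, translations and templates are used. This rigidity comes from the ends of the string. If a sufficiently large constant number of letters at each end need not be recovered, then $\log_2 n+O(1)$ layers suffice. If that number lies between $n^{1/\log\log n}$ and $n/3$, the least depth is $\Theta(\log\log n)$. The constructions work for all strings over any finite alphabet. They use exhaustive templates and sparse sets of translations, and they give up reversal invariance. They also yield an injective neural response of depth $O(\log\log n)$ on $n\times n$ pixel images with a blank frame of width $n^{o(1)}$.

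## 1 Introduction

We ask how many layers the neural response needs in order to determine its input. In the model of Smale et al. [8], a layer compares sub-patches of its input with templates and keeps the best match for each template. The position of the match is discarded, so any knowledge of position has to be rebuilt by the hierarchy. The main theorem of [8] shows that this can be done for strings of length $n$, apart from reversal and checkerboard patterns. Its architecture starts from single letters, grows by one letter per layer, and uses every string as a template.

We first show that this architecture is forced: no other choice of patch sizes and translations has the same property (Theorem 3.1). We then weaken the requirement slightly. Let $D(n,m)$ be the least depth at which the conclusion of [8] holds after $m$ letters are deleted from each end of the two strings being compared. For an absolute constant $\mu_0$, we prove

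$$
\begin{aligned}
D(n,0)&=n,\\
\sqrt{\frac{\log n}{6(m+1)}}\le D(n,m)&\le \log n+O(1) &&\text{for } \mu_0\le m\le n/3,\\
D(n,m)&=\Theta(\log\log n) &&\text{for } n^{1/\log\log n}\le m\le n/3 .
\end{aligned}
$$

Logarithms are to base 2 unless marked otherwise. The lower bounds allow arbitrary templates, and the upper bounds use exhaustive templates, as in [8]. Thus a vanishing fraction of the letters accounts for a doubly exponential difference in depth.

The choice of translations is essential. If every layer pools over all translations, $n$ layers are needed even when the ends are ignored. We pool instead over a few small clusters of translations. The differences within a cluster reveal which cluster a substring came from, and a sieve controls periodic strings. A single layer can then raise the patch length to a fixed power greater than one.

The closest earlier work is [1, 11], which studies the equivalence classes of the derived kernel on strings for more general patch sizes. Further confusions, notably periodic ones, appear there, and the examples in our Section 3.1 are of a similar kind. The transformations needed to support a given invariance are analyzed in [2]. Recovering a string from all its substrings of one length is a classical problem, in which uniqueness is usually obtained by excluding repeats [7, 10]. Tan and Shallit [9] use the Fine–Wilf theorem to describe all ambiguities when the substrings are longer than half the string, and we use that theorem in the same spirit. Doubling the patch length recalls the naming scheme of Karp, Miller and Rosenberg [6], which however keeps the order of the two halves. We know of no earlier architecture of sublinear depth that starts from single letters and discriminates all strings away from their ends.

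Section 2 reduces the derived kernel to a combinatorial object. Section 3 contains the lower bounds and Section 4 the constructions, with an application to images. The translation sets are built in the Appendix.

## 2 Derived Kernel and Types

### 2.1 Preliminaries

Let $S$ be a finite alphabet containing two distinct letters $0,1$. All constants below are independent of $S$. Intervals consist of integers, and strings are indexed from $0$. We write $\bar f$ for the reversal of $f$, and $f^{(m)}$ for $f$ with $m$ letters removed from each end.

An *architecture* of depth $d$ and length $n$ consists of:

- patch lengths $1=\ell_1<\dots<\ell_d=n$,
- nonempty sets of translations $H_i\subseteq[0,L_i]$, where $L_i=\ell_{i+1}-\ell_i$,
- nonempty template sets $T_i\subseteq S^{\ell_i}$.

For $f\in S^{\ell_{i+1}}$ and $h\in H_i$, the *window* $f_h$ is the substring of $f$ on $[h,h+\ell_i)$. The initial kernel $\widehat K_1(a,b)$ is $1$ if $a=b$ and $0$ otherwise. The neural response and derived kernel are

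$$
N_{i+1}(f)(t)=\max_{h\in H_i}\widehat K_i(f_h,t)\quad(t\in T_i),\qquad
\widehat K_{i+1}(f,g)=\frac{\langle N_{i+1}(f),N_{i+1}(g)\rangle}{\|N_{i+1}(f)\|\,\|N_{i+1}(g)\|}.
$$

We assume that no response vanishes identically. The templates are *exhaustive* if $T_i=S^{\ell_i}$ for all $i$. The *exhaustive architecture* has, in addition, $\ell_i=i$ and $H_i=\{0,1\}$.

We write $f\sim g$ if $f=g$, if $f=\bar g$, or if $f=abab\cdots$ and $g=baba\cdots$ form a *checkerboard pair* of length at least two, with $a\ne b$.

**Definition 2.1.** An architecture is *$m$-discriminating* if $\widehat K_d(f,g)=1$ implies $f^{(m)}\sim g^{(m)}$. The least depth of such an architecture of length $n$ is $D(n,m)$.

When discussing $D(n,m)$ we assume $n\ge6$ and $m\le n/3$, so that at least two letters remain.

We use the theorem of Fine and Wilf [3]: a string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. Consequently, two sequences on $\mathbb Z$ with periods $p$ and $q$ coincide if they agree at $p+q$ consecutive places.

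### 2.2 Types

The *type* of a string is defined recursively by

$$
\tau_1(a)=a,\qquad \tau_{i+1}(f)=\{\tau_i(f_h):h\in H_i\}.
$$

The next statement is essentially [8, Proposition 4.1].

**Proposition 2.1.** *If $\tau_i(f)=\tau_i(g)$, then $\widehat K_i(f,g)=1$. With exhaustive templates the converse holds.*

*Proof.* Both claims hold for $i=1$, and we use induction. Windows with $\widehat K_i=1$ have the same kernel value against every template. This gives the first claim.

Suppose the templates are exhaustive and $\widehat K_{i+1}(f,g)=1$. The two responses are proportional and both have maximum $1$, so they are equal. Evaluating at $t=f_h$ gives a window $g_{h'}$ with $\widehat K_i(g_{h'},f_h)=1$. Hence $\tau_{i+1}(f)\subseteq\tau_{i+1}(g)$, and the other inclusion is symmetric. □

In this language, Theorem 4.1 and Corollary 4.1 of [8] read as follows. (A checkerboard pair has equal types because all its two-letter substrings do.)

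**Theorem 2.1** ([8])**.** *In the exhaustive architecture over any finite alphabet, $f$ and $g$ have the same type if and only if $f\sim g$.*

We record three elementary facts.

- **(F1)** If, for some $i$, every substring of $f$ of length $\ell_i$ has the same type as the substring of $g$ in the same position, then $\tau_d(f)=\tau_d(g)$.
- **(F2)** Put $R_1=\{0\}$ and $R_{i+1}=R_i+H_i$. Then $\tau_i(f)$ depends only on the letters of $f$ in $R_i$.
- **(F3)** The classes of $\sim$ have at most two elements. Two strings of length at least two that differ in exactly one position are never equivalent, since reversal preserves letter counts and a checkerboard pair differs everywhere.

By (F2) and (F3), an $m$-discriminating architecture satisfies

$$
[m,n-m)\subseteq R_d. \tag{1}
$$

## 3 Lower Bounds on the Depth

### 3.1 Whole Strings

**Theorem 3.1.** *A $0$-discriminating architecture has $\ell_i=i$ and $H_i=\{0,1\}$ at every layer. In particular $D(n,0)=n$.*

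*Proof.* *Step 1).* By (1), the set $R_d$ contains $0$ and $n-1$. So every $H_i$ contains $0$ and $L_i$. Consider the strings $\alpha_i=10\cdots0$, $\omega_i=0\cdots01$ and $o_i=0\cdots0$ of length $\ell_i$. Then

$$
\tau_{i+1}(\alpha_{i+1})=\{\tau_i(\alpha_i),\tau_i(o_i)\},\qquad
\tau_{i+1}(\omega_{i+1})=\{\tau_i(\omega_i),\tau_i(o_i)\}.
$$

Since $\alpha_1=\omega_1$, we have $\tau_i(\alpha_i)=\tau_i(\omega_i)$ for every $i$.

*Step 2).* Suppose $H_i$ has an element strictly between $0$ and $L_i$. Then the strings $10\cdots01$ and $00\cdots01$ of length $\ell_{i+1}$ both have type $\{\tau_i(o_i),\tau_i(\omega_i)\}$. Append zeros to both until they have length $n$. By (F1) the resulting strings have equal types, which contradicts (F3). Hence $H_i=\{0,L_i\}$.

*Step 3).* Suppose $L=L_i\ge2$. Let $f$ and $g$ be the indicator strings of the residue classes $a$ and $a+L$ modulo $2L$. Translation by $L$ exchanges these classes. So $f$ and $g$ have the same layer $i+1$ type in every position, and (F1) applies.

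Choose $a\in\{0,1\}$ with $n-1-a\not\equiv a+L\pmod{2L}$, which is possible because $2\not\equiv0\pmod{2L}$. Then $g\ne\bar f$ and $g\ne f$. Both strings vanish at position $1-a$, so they are not a checkerboard pair. This contradiction gives $L_i=1$. □

Ignoring the ends is not enough on its own to reduce the depth.

**Remark 3.1.** An $m$-discriminating architecture with $H_i=[0,L_i]$ at every layer has depth $n$. Indeed, if some $L_i\ge2$, the three shifts of $001001\cdots$ have equal types by (F1). They remain distinct after trimming, contrary to (F3).

### 3.2 Away from the Ends

**Theorem 3.2.** *For $m\le n/3$,*

$$
D(n,m)\ge 1+\log_5\log_4 n
\qquad\text{and}\qquad
D(n,m)\ge\sqrt{\frac{\log n}{6(m+1)}} .
$$

The idea is that a layer with too many translations can be saturated. Every pattern that a change of one letter creates or destroys is then also present elsewhere in the pool.

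*Proof.* Fix an $m$-discriminating architecture and a layer $i<d$. Write $H=H_i$, $R=R_i$ and $s=|R|$. We define binary strings on $\mathbb Z$ and restrict them to $[0,n)$. The *pattern at $y$* of a string $g$ is the function $a\mapsto g(y+a)$ on $R$. For $a\in R$, let $e_a$ be the pattern whose only $1$ is at $a$.

*Step 1).* We claim that $|H|<100s^4$. Suppose not. Fix $x\in[m,n-m)$ and put $Z=x+R-R$. Let $g$ vanish on $Z$, and let its other letters be independent, equal to $1$ with probability $1/(2s)$. Let $f$ be $g$ with the letter at $x$ changed to $1$.

The layer $i+1$ type at $y$ can change only if $y\in x-R-H$. There are at most $s|H|$ such positions. Fix one of them. If $y+h+R$ contains $x$, it lies in $Z$, and its pattern changes from zero to some $e_a$. The type at $y$ is therefore unchanged provided that the zero pattern and all the $e_a$ occur on sets $y+h+R$, $h\in H$, that are disjoint from $Z$.

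At most $s^3$ of these sets meet $Z$. Each meets at most $s^2$ of them, itself included. So at least $(|H|-s^3)/s^2$ of them are pairwise disjoint and avoid $Z$. Each of these carries any prescribed one of the $s+1$ patterns with probability at least $1/(4s)$.

Put $u=|H|/(4s^3)\ge25s$. The probability that some pattern is missing for some $y$ is at most

$$
(s+1)s|H|\,e^{1/4-u}\le 8e^{1/4}s^5u\,e^{-u}\le u^6e^{-u}<1 .
$$

Thus some choice of $g$ gives $\tau_d(f)=\tau_d(g)$, contradicting (F3). This proves the claim.

It follows that $4|R_{i+1}|\le(4|R_i|)^5$. With (1) we obtain $n\le4|R_d|\le4^{5^{d-1}}$, which is the first bound.

*Step 2).* Put $E=(R\cup-R\cup\{0\})+[-2m,2m]$. Suppose there are $h_0,\dots,h_{2m+1}\in H$ such that all differences among $0,h_0,\dots,h_{2m+1}$ lie outside $E$. Let $g$ have ones exactly at $h_j+j$ for $0\le j\le2m$. Then $g(m)=0$. Let $f$ have an additional $1$ at $m$.

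A change of pattern at $y+h$, with $y\ge0$ and $h\in H$, requires $y+h+a=m$ for some $a\in R$. In particular $y,a\in[0,m]$. By the choice of $E$, the pattern changes from zero to $e_a$. For the same reason, both $f$ and $g$ have pattern $e_a$ at $y+h_{y+a}$ and pattern zero at $y+h_{2m+1}$. So no type at layer $i+1$ changes, again a contradiction.

Now take a maximal set $B_i\subseteq H\cup\{0\}$ that contains $0$ and whose distinct elements have differences outside $E$. We have shown that $|B_i|\le2m+2$, and maximality gives $H\subseteq B_i+E$.

Thus each element of $R_{i+1}$ is a signed sum of at most two elements of $R_i$, one element of $B_i$, and one integer in $[-2m,2m]$. By induction, each element of $R_d$ is a signed sum of fewer than $2^{d-1}$ elements of $\bigcup_iB_i$, plus an integer of absolute value at most $2^dm$. Hence

$$
n/3\le|R_d|\le2^{(2m+2)d^2}(2^{d+1}m+1),
$$

and so $\log n\le6(m+1)d^2$. □

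## 4 Discrimination with Few Layers

**Theorem 4.1.** *There are absolute constants $\mu_0$ and $C$ such that*

$$
\begin{aligned}
D(n,m)&\le\log n+C &&\text{if } \mu_0\le m\le n/3,\\
D(n,m)&\le C\Big(\frac{\log n}{\log m}+\log\log n\Big) &&\text{if } (\log n)^2\le m\le n/3 .
\end{aligned}
$$

Together with Theorem 3.2, this gives $D(n,m)=\Theta(\log\log n)$ for $n^{1/\log\log n}\le m\le n/3$.

Templates are exhaustive throughout this section, so we work with types. We prove a stronger statement that is better suited to induction: the trimmed strings are equal unless both have one fixed period.

### 4.1 Margins

Let $M=\operatorname{lcm}(1,\dots,14)=8\cdot9\cdot5\cdot7\cdot11\cdot13$. Call a string or sequence *plain* if it has period $M$. Write $f\approx g$ if $f=g$, or if $f$ and $g$ are plain and $f\sim g$. Both $\sim$ and $\approx$ are preserved by trimming, as long as two letters remain.

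**Definition 4.1.** An architecture has *margin* $\mu$ and *core* $\lambda$ if its length is $\lambda+2\mu$ and, over every finite alphabet, strings $f,g$ of equal type satisfy $f^{(\mu)}\approx g^{(\mu)}$.

Call a finite set $H$ of nonnegative integers *aligned* if $0\in H$, $|H|\ge2$, and every nonzero element is congruent to $1$ modulo $M$. On plain strings an aligned set acts like $\{0,1\}$.

**Lemma 4.1.** *Let $H$ be aligned, $L=\max H$ and $\lambda\ge M$. Let $F,G$ be plain strings of length $\lambda+L$. If their windows of length $\lambda$ at the positions in $H$ give the same set of $\sim$-classes, then $F\sim G$.*

*Proof.* Let $F',G'$ be the prefixes of length $\lambda+1$. The windows of $F$ at $H$ are exactly the two substrings of $F'$ of length $\lambda$, and likewise for $G$. So $F'\sim G'$ by Theorem 2.1.

Since $M$ divides $L-1$, these prefixes are also suffixes. A plain string is determined by its first $M$ letters, and $M$ is even. Hence equality, reversal and the checkerboard relation each pass from $F',G'$ to $F,G$. □

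### 4.2 The First Layers

The exhaustive architecture cannot tell a window from its reversal. We remove this ambiguity at the cost of a constant margin. Put

$$
H^\circ=\{0,\;1,\;M+1,\;3M+1,\;7M+1\}.
$$

**Lemma 4.2.** *If $p$ does not divide $M$, then $H^\circ\bmod p$ is preserved by no nonzero translation and by no reflection $x\mapsto a-x$.*

*Proof.* Let $\sigma$ be a translation or reflection preserving the set, and let $e=\gcd(p,M)$. If $e\ge2$, then $\sigma$ permutes the classes modulo $e$. The class of $0$ contains one point of $H^\circ\bmod p$, the class of $1$ contains at least two, and the other classes contain none. So $\sigma$ fixes $0$ and preserves the class of $1$.

This excludes nonzero translations when $e\ge2$. When $e=1$, a nonzero translation has order at least $17>|H^\circ|$, and is again excluded.

Let $\sigma$ be a reflection. If every prime factor of $p$ divides $M$, then $e\ge5$, and we would need $-1\equiv1\pmod e$. Otherwise reduce modulo a prime factor $r\ge17$ of $p$. The four points $1+M\beta$, $\beta\in\{0,1,3,7\}$, are distinct modulo $r$, and $\sigma$ must send at least three of them into these four. But the ten sums $\beta+\beta'$ with $\beta\le\beta'$ are distinct modulo $r$, so a reflection can do this for at most two. □

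**Proposition 4.1.** *Let $\mu_0=14M+7$. For every $\Lambda\ge16M$ there is an architecture with margin $\mu_0$ and core $\Lambda$.*

*Proof.* Put $L=7M+1$, $\gamma=L+5$, $N=\Lambda+2\mu_0$ and $\lambda=N-\gamma$, so that $\mu_0=\gamma+L$. Take the exhaustive architecture of length $\lambda$. Add one layer with translations $H^\circ$, reaching length $N-5$, and then five layers with translations $\{0,1\}$. Every substring of length $\lambda$ of an $N$-string covers the interval $J=[\gamma,N-\gamma)$, and $|J|\ge4L$.

*Step 1).* Let $f,g$ have the same type. List the types of the six substrings of $f$ of length $N-5$, and do the same for $g$. By Theorem 2.1, applied to the alphabet of types, the two lists are equal or reversed. (A checkerboard pair of even length is a reversed pair.)

If they are equal, put $(g',H')=(g,H^\circ)$. Otherwise put $(g',H')=(\bar g,L-H^\circ)$. For every $y\in[0,5]$ and $h\in H^\circ$ there is then $h'\in H'$ such that the $\lambda$-substring of $f$ at $y+h$ is $\sim$-equivalent to that of $g'$ at $y+h'$.

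*Step 2).* Suppose $f$ is not plain on $J$. Then none of these matches is a checkerboard pair. Fix $h$, and suppose the match is a reversal for all six values of $y$. Two values $y_1<y_2$ then use the same $h'$, and

$$
f(x)=g'(2y_j+h+h'+\lambda-1-x)\qquad(x\in J,\ j=1,2).
$$

So $f$ has period $2(y_2-y_1)$ on $J$. This number divides $M$, a contradiction. Hence some match is an equality, and there is $\delta_h\in[-L,L]$ with

$$
h+\delta_h\in H',\qquad f(x)=g'(x+\delta_h)\quad(x\in J).
$$

Let $p$ be the least period of $f$ on $J$, possibly $|J|$. It does not divide $M$. A positive difference of two of the $\delta_h$ is a period of $f$ on $J$ and is at most $2L$. By the Fine–Wilf theorem it is a multiple of $p$.

Thus $H^\circ+\delta_0\subseteq H'$ modulo $p$, and equality holds by counting. Lemma 4.2 forces $(g',H')=(g,H^\circ)$ and $p\mid\delta_0$. Therefore $g(x)=f(x-\delta_0)=f(x)$ for $x\in[\mu_0,N-\mu_0)$. The case in which $g$ is not plain on $J$ is symmetric.

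*Step 3).* Suppose $F=f^{(\gamma)}$ and $G=g^{(\gamma)}$ are both plain. Take each of the six pairs of substrings of equal type from Step 1, trim it by $\gamma$, and apply Lemma 4.1 with window length $\lambda-2\gamma$. We find that each substring of $F$ of length $|J|-5$ is equivalent to the substring of $(g')^{(\gamma)}$ in the same position. By (F1) and Theorem 2.1, $F\sim(g')^{(\gamma)}\sim G$. Trimming $L$ more letters finishes the proof. □

### 4.3 A Layer That Multiplies the Length

The following lemma is proved in the Appendix.

**Lemma 4.3.** *There is an absolute positive integer $A$, with $2^A\ge M$, that has the following property. For all integers $k\ge2$ and $b\ge w:=k^A$, there is an aligned set $H=C_1\cup\dots\cup C_k$ such that:*

*(a) $C_j\subseteq[(j-1)b,(j-1)b+w)$ and $|C_j|>k$ for each $j$;*

*(b) the positive differences of elements of $H$ are all distinct;*

*(c) for $3\le p\le2w$, no nonzero translation preserves $H\bmod p$.*

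**Proposition 4.2.** *Let $k,w,b,H$ be as in Lemma 4.3, and let $L=\max H$. Suppose an architecture has margin $\mu$ and core $\lambda\ge b+5w$. Add one layer, longer by $L$, with translations $H$.*

*(i) The new architecture has margin $\mu+w$ and core $\lambda+L-2w$.*

*(ii) If $k=2$, it also has margin $\mu$ and core $\lambda+L$.*

*Proof.* Let $f,g$ have the same type in the new layer. Put $F=f^{(\mu)}$ and $G=g^{(\mu)}$, of length $N=\lambda+L$. Write $F_h,G_h$ for their windows of length $\lambda$ at $h\in H$. Each $F_h$ satisfies $F_h\approx G_{h'}$ for some $h'\in H$, and conversely.

*Step 1).* All windows from the cluster $C_j$ cover the interval

$$
J_j=[(j-1)b+w,\ (j-1)b+\lambda).
$$

We claim that either $F=G$ on $J_j$, or each of $F,G$ has a period at most $2w$ on $J_j$.

By symmetry it suffices to consider $F$. If some $F_h$ with $h\in C_j$ is plain, then $F$ has period $M\le w$ on $J_j$. Otherwise all these windows are matched by equalities. Since $|C_j|>k$, two of them are matched into the same cluster, say

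$$
F_{h_1}=G_{h_1+\delta_1},\qquad F_{h_2}=G_{h_2+\delta_2},\qquad|\delta_1-\delta_2|<2w .
$$

Then $F(x)=G(x+\delta_1)=G(x+\delta_2)$ on $J_j$. If $\delta_1=\delta_2$, property (b) gives $\delta_1=0$, so $F=G$ on $J_j$. If not, $|\delta_1-\delta_2|$ is a period of $F$ on $J_j$. This proves the claim.

*Step 2).* Consecutive intervals $J_j$ overlap in $\lambda-b-w\ge4w$ places, and their union contains $I=[w,N-w)$. If $F=G$ on one $J_j$, then Step 1 and the Fine–Wilf theorem spread this equality to its neighbours, and hence to $I$. If $F=G$ on no $J_j$, the same theorem joins the periodic pieces. So one of the following holds:

- **(A)** $F=G$ on $I$;
- **(B)** $F=U$ and $G=V$ on $I$, for distinct sequences $U,V$ on $\mathbb Z$ with periods at most $2w$.

*Step 3).* We show that in case (B) both $U$ and $V$ are plain. The *middle* $[h+w,h+\lambda-w)$ of each window lies in $I$ and has length at least $4w$. So the middle of a window of $F$ is plain if and only if $U$ is plain, and likewise for $G$ and $V$. Matched windows have equivalent middles. Hence $U$ is plain if and only if $V$ is.

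Suppose neither is plain. Then no window is plain, and every match is an equality $F_h=G_{h'}$. Comparing middles gives $U(x+h)=V(x+h')$ for all $x\in\mathbb Z$. Thus $V(x)=U(x+s)$ for some $s$.

The least period $p$ of $U$ satisfies $3\le p\le2w$, and $s\not\equiv0\pmod p$ because $U\ne V$. Every match has $h\equiv h'+s\pmod p$. So $H\subseteq H+s$ modulo $p$, and equality holds by counting. This contradicts (c).

In case (B), Lemma 4.1 now applies to $F^{(w)},G^{(w)}$ with window length $\lambda-2w$. In both cases $F^{(w)}\approx G^{(w)}$, which proves (i).

*Step 4).* Let $k=2$, so that $w\le L<\lambda-4w$. We extend the identities in (A) and (B) from $I$ to $[0,N)$. This proves (ii), using Lemma 4.1 again in case (B). We treat the left end. The argument uses only that $H\subseteq[0,L]$ contains both endpoints, so its mirror image treats the right end.

*Case (A).* We first find $a\in[0,L+M)$ with

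$$
F(x)=G(x+a)\qquad(0\le x<\lambda-M). \tag{2}
$$

Choose $h$ with $F_0\approx G_h$. If these windows are equal, take $a=h$. Otherwise both are plain. Both cover $[\lambda-w,\lambda)\subseteq I$, where $F=G$. So $F$ on $[0,\lambda)$ and $G$ on $[h,h+\lambda)$ are restrictions of one plain sequence. The least multiple $a$ of $M$ with $a\ge h$ then satisfies (2). Symmetrically, there is $a'\in[0,L+M)$ with $G(x)=F(x+a')$ for $0\le x<\lambda-M$.

Suppose $x<w$ is the last position before $I$ with $F(x)\ne G(x)$. Then $a>0$ by (2). Since $x+a$ and $x+a'$ are less than $\lambda-M$,

$$
F(x+a+a')=G(x+a)=F(x),\qquad G(x+a+a')=F(x+a')=G(x).
$$

So $F$ and $G$ differ at $x+a+a'$. But $x<x+a+a'<w+2L+2M\le N-w$, a contradiction.

*Case (B).* Suppose $x<w$ is the last position before $I$ at which $F\ne U$ or $G\ne V$, say $F(x)\ne U(x)$. The window $F_0$ agrees with $U$ on its middle but not at $x$, so it is not plain. Hence $F_0=G_h$ for some $h\in H$. Comparing middles gives $U(\cdot)=V(\cdot+h)$, and so $h>0$. Then

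$$
G(x+h)=F(x)\ne U(x)=V(x+h),
$$

while $x<x+h<N-w$. This is again a contradiction. □

### 4.4 Assembling the Layers

**Proposition 4.3.** *For every $\Lambda\ge16M$ there are architectures with core $\Lambda$ and:*

*(i) margin $\mu_0$ and depth at most $\log\Lambda+O(1)$;*

*(ii) for any integer $\kappa\ge49$, margin at most $\mu_0+\kappa^A\log\Lambda$ and depth $O(\log\Lambda/\log\kappa+\log\log\Lambda)$.*

*Proof.* We choose the layers from the top down. Once the required core is bounded by an absolute constant, Proposition 4.1 supplies it with bounded depth.

(i) Let $k=2$ and $w=2^A$, and suppose $\Lambda>32w$. Apply Lemma 4.3 with $b=\lfloor\Lambda/2\rfloor-3w$, and put $\lambda=\Lambda-L$. Since $b\le L<b+w$,

$$
\max(b+5w,\,16M)\le\lambda\le\Lambda/2+3w+1 .
$$

By Proposition 4.2(ii), one layer turns core $\lambda$ into core $\Lambda$ with no change of margin. Replacing $\Lambda$ by $\lambda$ at least halves $\Lambda-6w-2$, so there are at most $\log\Lambda+1$ such steps.

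(ii) Suppose $\Lambda>49^{A+2}$. Put

$$
k=\min\big(\kappa,\lfloor\Lambda^{1/(A+2)}\rfloor\big),\qquad w=k^A,\qquad b=\lfloor\Lambda/k\rfloor-5w .
$$

Then $k\ge49$ and $kw\le\Lambda/k$, so $b\ge44w$. Apply Lemma 4.3 and put $\lambda=\Lambda+2w-L$. From $(k-1)b\le L<(k-1)b+w$ we get

$$
16M\le b+5w\le\lambda\le b+2w+5kw+k\le 7\Lambda/k\le\Lambda/\sqrt k .
$$

By Proposition 4.2(i), one layer turns core $\lambda$ into core $\Lambda$ and adds $w\le\kappa^A$ to the margin. Each step divides the core by at least $7$, so there are at most $\log\Lambda$ steps. This bounds the margin.

At most $2\log\Lambda/\log\kappa$ steps have $k=\kappa$. In every other step, $k$ is at least the current core raised to the power $1/(2A+4)$. Such a step multiplies the logarithm of the core by at most $1-1/(4A+8)$, so there are $O(\log\log\Lambda)$ of them. □

*Proof of Theorem 4.1.* Since $D(n,m)\le n$, we may assume $n$ is large. Put $\Lambda=n-2m$. For the first bound use Proposition 4.3(i). For the second use Proposition 4.3(ii) with $\kappa=\lfloor m^{1/(3A)}\rfloor$, which gives margin at most $\mu_0+m^{1/3}\log n\le m$.

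In either case the margin $\mu$ is at most $m$. If $\mu<m$, add a last layer of length $n$ with the single translation $m-\mu$. Equal types now imply $f^{(m)}\approx g^{(m)}$, and Proposition 2.1 completes the proof. □

### 4.5 Padded Strings and Images

When the input is surrounded by blanks, no exceptions remain. For images we use the same recursion, with rectangular patches and planar translations. Proposition 2.1 and its proof carry over unchanged.

**Corollary 4.1.** *There is $P=n^{O(1/\log\log n)}$ and an architecture of depth $O(\log\log n)$, with exhaustive templates, whose normalized neural response is injective on the strings $0^Pu\,0^P$, $u\in S^n$. The same holds for $n\times n$ images over $S$ in a frame of zeros of width $P$, starting from single pixels. In both cases a constant $P$ suffices for depth $O(\log n)$.*

*Proof.* Use Proposition 4.3(ii) with $\Lambda=n+2M$ and $\kappa=49+\lceil n^{1/\log\log n}\rceil$. (For small $n$, add further zeros.) Let $\mu$ be the margin and put $P=\mu+M$. Equal types give $0^Mu\,0^M\approx0^Mu'\,0^M$. A plain string of this form is identically zero, so $u=u'$.

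For images, first run this architecture horizontally on patches of height one. The type of each padded row determines that row. The column of row types is a string over a finite alphabet, padded at both ends by $P$ copies of the type of the blank row. Running the same architecture vertically determines this string, and hence the image.

For the last claim use Proposition 4.3(i) instead. □

**Remarks**

- The results concern exact discrimination. We do not reduce the number of templates, and we do not bound the derived distance between distinct responses from below.
- For fixed $m\ge\mu_0$, we have not determined where $D(n,m)$ lies between the orders $\sqrt{\log n}$ and $\log n$.
- We leave open whether depth $O(\log\log n)$ can be attained by an architecture that is also reversal invariant.

## A Appendix: Construction of the Translation Sets

We prove Lemma 4.3. Two standard devices enter. Property (b) says that $H$ is a Sidon set. For (c) we make $H$ omit a residue class modulo each small odd prime, as in the admissibility condition of Hardy and Littlewood [5].

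We need the following case of the fundamental lemma of the sieve [4, Theorem 2.5], combined with Mertens' estimate. *There are absolute constants $u\ge1$ and $c>0$ such that, if $z\ge3$ and at most two residue classes are removed modulo each odd prime $r\le z$, then among any $X\ge z^u$ consecutive integers at least $cX/(\log z)^2$ remain.*

*Step 1).* Let $K=k(k+1)+2\le k^3$, $z=k^{B}$ and $w=k^A$. Here $B\ge3$ and then $A$ are large absolute integers, fixed below.

Let $Q_j$ be the set of integers $h=1+Mt\ne1$ in $[(j-1)b,(j-1)b+w)$ such that $h\not\equiv0,-1\pmod r$ for every prime $r\le z$ not dividing $M$. Since $h\equiv1\pmod M$, such an $h$ has no prime factor at most $z$, and is not congruent to $-1$ modulo any odd prime at most $z$. Sieving in $t$ shows that, for $A$ large in terms of $B$,

$$
|Q_j|\ge\rho w,\qquad\text{where }\rho=\frac{c}{2M(\log z)^2}.
$$

Form $C_j$ from $k+1$ independent uniform samples of $Q_j$, and add $0$ and $1$ to $C_1$. The union $H$ is aligned.

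*Step 2).* We exclude two bad events.

The first is that two of the $K$ listed elements coincide, or that two different ordered pairs of distinct entries have the same difference. This involves at most $2K^4$ linear equations. Each either has a nonzero coefficient on some sample, or involves only $0$ and $1$ and is false. So the event has probability at most $2K^4/(\rho w)$.

The second is that some prime $r$ with $z<r\le w$ divides both $h$ and $h'-1$, for samples $h,h'$. These must be different samples, so they are independent. A sample lies in a given class modulo $r$ with probability at most $2/(\rho r)$. So this event has probability at most

$$
K^2\sum_{r>z}\frac4{\rho^2r^2}\le\frac{4K^2}{\rho^2z}.
$$

Choose $B$ so that this is less than $1/2$ for every $k\ge2$. Then choose $A$ so that the first probability is also less than $1/2$, the bound on $|Q_j|$ holds, and $2^A\ge M$. Fix an outcome in which neither event occurs. Properties (a) and (b) hold.

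*Step 3).* Suppose $H\bmod p$ is preserved by a nonzero translation, where $3\le p\le2w$. Then it is preserved by translation by $s=p/q$ for some prime $q$ dividing $p$. Orbits have $q$ elements, so $q\le K\le z$. Also $s\le w$.

If $s=1$, then $p=q$ is an odd prime at most $z$, and $H$ meets every class modulo $p$. This is impossible, since $H$ omits the class of $-1$.

If $s>1$, translate the elements $0$ and $1$. We obtain $h,h'\in H$ with $h\equiv s$ and $h'\equiv1+s\pmod p$. In particular $h\ne0$ and $h'\ne1$. A prime factor $r$ of $s$ divides $h$ and $h'-1$, so also $h\ne1$ and $h'\ne0$. Thus $h$ and $h'$ are samples. Since $r$ divides a sample, $r>z$, and also $r\le s\le w$. This is the second bad event, a contradiction. Hence (c) holds. □
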